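# The Optimal Convergence Rate of Distributed Convex Optimization over Networks with Independent Link Failures

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of a sum of $n$ convex Lipschitz functions, each known to one agent, over an arbitrary undirected graph whose links fail independently with arbitrary probabilities. For every such network and every number of rounds $k$, we determine the smallest error that any distributed method can guarantee, up to a factor polylogarithmic in $nk$. This error equals the time average of the error with which the best-placed agent can estimate a sum from the agents that have answered it. The optimal rate can be polynomially faster than the time needed to pass a message between two agents would suggest. The main step is a structure theorem for first-passage percolation on arbitrary finite graphs: at each time scale, all fast journeys through a suitable short list of large sets meet one small region. It follows that a single fixed coordinator is always nearly optimal, even though the network has no designated server.**

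## I. Introduction

When agents solve an optimization problem over unreliable links, the network limits how quickly they can succeed. A designer who knows the topology and the failure probabilities would like to know this limit for the network at hand, and to have a method that attains it.

Lobel and Ozdaglar [10] replaced worst-case connectivity assumptions by a random network that is independent and identically distributed over time. They proved convergence of the distributed subgradient method of Nedić and Ozdaglar [11], with constants exponential in the number of agents. Duchi *et al.* [5] obtained bounds in terms of a spectral gap. Optimal methods were later found for fixed networks by Scaman *et al.* [12] and for adversarially varying networks by Kovalev *et al.* [9]. These methods are optimal on the worst network with a given condition number. To our knowledge, the best rate on an arbitrary given random network has remained unknown.

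We determine this rate when the links are bidirectional and fail independently. Suppose that an agent $o$ sends out a question and waits $t$ rounds for answers. Let $\sigma_o(t)$ be the worst-case root-mean-square error of the best linear estimate of a sum of $n$ vectors of norm at most one, formed from the answers received. We prove that the optimal error after $k$ rounds is

$$\frac{LR}{k}\,\min_o\sum_{t=0}^{k-1}\sigma_o(t),$$

up to a polylogarithmic factor. Here $L$ bounds the subgradients and $R$ bounds the norm of a solution.

On a fixed graph, the formula gives $nLR/k$ times the average distance. Random links behave differently. Consider a star with legs of constant length $h$, whose links are up with probability $p$. The average distance is then replaced by $1+p^{-1}n^{-1/(2h)}$, although a message between any two given agents takes at least $1/p$ rounds on average.

The difficulty lies in the lower bound. A method need not use a coordinator. It can move its computation to wherever the links happen to be up, or pursue many computations at once. We show that suitable objective functions force all fast progress through one small region, whatever the graph. The proof exchanges pieces of two random round trips and compares their entropies.

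Several ingredients come from earlier work. The quantity $\sigma_o(t)^2$ is the value of the semidefinite program that Chen *et al.* [4] use for worst-case mean estimation. Splitting a chain of terms among agents is due to Arjevani and Shamir [2]. Woodworth and Srebro [13] proved tight bounds showing a gain of $\sqrt n$ from random access to a finite sum, and we use random rotations as they do. Our method combines proximal terms with several delays, as in Zhang and Jaillet [14], with nested variance reduction [8], [15]. Lemma 2 uses the idea of a spread measure [1], [6], and Lemma 3 uses random subsets as in Bourgain's embedding [3].

Our result concerns the number of rounds. We do not charge for message length or local computation, the failure probabilities are known, and the lower bound needs a very large dimension. The model of [10] also permits correlated links. Our upper bound covers that case, but our lower bound does not.

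Section II gives the model. Sections III and IV prove the structure theorem for the network. Section V analyzes our method, and Section VI bounds the performance of arbitrary methods. Section VII combines these results, and Section VIII concludes.

**Basic Notation and Notions:**

We write $x'y$ for the scalar product, $\|x\|$ for the Euclidean norm, and $P_M$ for the orthogonal projection onto a subspace $M$. The convex conjugate of $f_i$ is $f_i^*$. Entropy and mutual information, in natural units, are $\mathsf H$ and $\mathsf I$.

We fix the horizon $k\ge1$ and put $\ell=\lceil C\ln(2nk)\rceil$. Every exponent written $O(1)$ is an absolute constant independent of $C$. The absolute constant $C$ is chosen last and is sufficiently large. An event holds *with high probability* if it fails with probability at most $(nk\ell)^{O(1)}2^{-\ell}$, which is then at most $2^{-\ell/2}$.

## II. The Model

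The agents form the set $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. They wish to minimize $f=\sum_i f_i$ over $\mathbb R^m$.

**Assumption 1 (Bounded Subgradients).** *Each $f_i$ is convex and $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$.*

By scaling, we take $L=R=1$ in all proofs.

### A. Model of Communication

Round $s$ lasts from time $s-1$ to time $s$. A *link* is an unordered pair of agents.

**Assumption 2 (Independent Links).** *Link $e$ is up in each round with probability $p_e$, independently over links and rounds. The links with $p_e>0$ form a connected graph.*

This contains the random graph model of Hatano and Mesbahi [7], as well as every fixed connected graph.

A *journey* is a sequence of agents indexed by consecutive times that, in each round, either waits or crosses a link that is up. For $O\subseteq\mathcal N$, let $S_O(r,s)$ be the set of agents visited by journeys that start in $O$ at time $r$ and end in $O$ at time $s$. We write $S_o$ when $O=\{o\}$.

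### B. Methods and Their Error

At each time, agent $i$ may query an oracle for the value of $f_i$ and its subgradient of least norm at any points. In each round it may send arbitrary messages over its links that are up. Methods may be randomized and may depend on $k$, $L$, $R$ and the $p_e$. At time $k$, an agent specified by the method outputs $\hat x$. The optimal error is

$$\varepsilon(k)=\inf_{Q}\ \sup_m\ \inf_{\text{methods}}\ \sup_{f_1,\dots,f_n}E[f(\hat x)-f(x^*)],$$

where the methods make at most $Q$ queries in total. Thus any amount of local work is allowed, provided that it does not grow with the dimension.

### C. The Sampling Error

For vectors $g=(g_1,\dots,g_n)$ in $\mathbb R^n$ and $S\subseteq\mathcal N$, let $\Delta(g,S)$ be the distance from $\sum_i g_i$ to the span of $\{g_i:i\in S\}$. Put $\sigma_o(0)=n$, and for $t\ge1$ put

$$\sigma_o(t)^2=\max_{\|g_i\|\le1}E\big[\Delta(g,S_o(0,t))^2\big].\tag{1}$$

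The function $\sigma_o$ is nonincreasing. The first lemma identifies it as an estimation error.

**Lemma 1.** *For each $o$ and $t$, there are weights $w_i(S)$ that vanish for $i\notin S$, and numbers $\gamma_i\ge0$ with $\sum_i\gamma_i=\sigma_o(t)^2$, such that vectors $g_i$ of any dimension satisfy*

$$E\Big\|\sum_i\big(1-w_i(S_o(0,t))\big)g_i\Big\|^2\le\sum_i\gamma_i\|g_i\|^2 .$$

*For $t=0$ one may take $w_i=0$ and $\gamma_i=n$.*

*Proof.* The case $t=0$ is the Cauchy–Schwarz inequality. For $t\ge1$, let $V(w)=E[(\mathbf 1-w)(\mathbf 1-w)']$. Then (1) equals $\max_G\min_w\operatorname{tr}(GV(w))$, where $G$ ranges over positive semidefinite matrices with diagonal at most one. The minimax theorem lets us exchange the two operations. The minimum over $w$ is attained, since the choice $G=I$ gives coercivity. Semidefinite duality now gives $\gamma\ge0$, with the required sum, such that $\operatorname{diag}(\gamma)-V(w)$ is positive semidefinite. ∎

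## III. Network Communication Preliminaries

Let $T(i,Z)$ be the first time at which a journey leaving $i$ at time $0$ can reach the set $Z$, and let $\delta(i,j)=E[T(i,j)]$. Time reversal and the strong Markov property show that $\delta$ is a metric.

A journey can wait and try again. Hence, for positive integers $t$ and $a$,

$$P(T(i,Z)\le t)\ge\pi\quad\Longrightarrow\quad P(T(i,Z)>at)\le(1-\pi)^a\ \text{ and }\ E[T(i,Z)]\le t/\pi.\tag{2}$$

We also use the following standard representation. Give each link an independent geometric length with parameter $p_e$. For fixed $i$, the shortest-path distances from $i$ have the same joint law as the times $T(i,j)$. Indeed, by memorylessness, the set of reached agents evolves as the same Markov chain in both models.

The rest of this section constructs deterministic shortcuts, after which a first-moment count of journeys becomes accurate.

A *state graph* has finitely many states and two kinds of arcs. *Free arcs* can always be crossed and take no time. *Labeled arcs* carry the name of a link, and each link labels at most $q$ arcs. The *basic* state graph has the agents as states, two opposite arcs for each link, and no free arcs.

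A *point* is a pair consisting of a state and a time. A *step* is a labeled arc together with a round $s$. Its tail is a point at time $s-1$, its head is a point at time $s$, and it is *up* if its link is up in round $s$. A journey in a state graph waits, follows free arcs, and takes steps that are up.

Let $d$ be a possibly asymmetric shortest-path distance on the states, in which free arcs have length zero. Write $(u,r)\preceq(v,s)$ if $d(u,v)\le s-r$. This relation is reflexive and transitive.

Consider points $x,y$ and steps $e_1,\dots,e_b$, where $b\ge0$. Put $x_0=x$ and $y_b=y$, and let $y_{j-1}$ and $x_j$ be the tail and head of $e_j$. The steps form a *chain* from $x$ to $y$ if $x_j\preceq y_j$ for all $j$. The pairs $(x_j,y_j)$ are its *gaps*. The chain is *reduced* if $x_i\not\preceq y_j$ whenever $i<j$.

The steps of any journey form a chain. Any chain can be made reduced by repeatedly deleting $e_{i+1},\dots,e_j$ when $x_i\preceq y_j$. Given an integer $\kappa\ge2$, the *weight* of a chain is the product of $\kappa p_e$ over its steps.

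**Lemma 2.** *Consider a state graph with at most $n\ell^{O(1)}$ states, and put $\Lambda=4q\kappa\ell^2$. There is a distance $d$ with the following properties.*

*(a) The reduced chains with at most $2\ell$ steps between any two points have total weight at most one.*

*(b) If $d(u,v)\le r\le k\ell^{O(1)}$, then with high probability there is a journey from $(u,0)$ to $(v,\Lambda r)$.*

*(c) In a time window of length at most $k\ell^{O(1)}$, with high probability every reduced chain whose steps are up has fewer than $\ell$ steps.*

*For the basic state graph, $d$ is symmetric. Its values on agents do not change if we add states that have no outgoing arcs and are entered by free arcs.*

*Proof.* Start with the free arcs, and insert *shortcuts* of length $r=1,2,\dots$ in turn. The distance $d$ uses only free arcs and shortcuts.

At stage $r$, consider the chains from $(u,0)$ to $(v,r)$ with $1\le b\le2\ell$ steps that satisfy $x_i\not\preceq y_j$ for all $i<j$, except possibly $(i,j)=(0,b)$. These conditions involve only time differences smaller than $r$, so earlier stages have already decided them. Insert a shortcut of length $r$ from $u$ to $v$ if these chains have total weight greater than one. The construction is invariant under time reversal in the basic state graph, and chains between agents cannot use the added states. This proves the last two assertions.

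(a) If $d(u,v)\le r$, the empty chain is the only reduced chain from $(u,0)$ to $(v,r)$. Otherwise the reduced chains with at most $2\ell$ steps are those counted at stage $r$, and no shortcut was inserted.

(b) Fix a shortcut. Let $\nu$ be the probability distribution, proportional to weight, on the chains that caused its insertion. Call a pair consisting of a link and a round a *slot*. For every set $F$ of slots,

$$\nu(\text{the chain uses all slots in }F)\le\prod_{(e,s)\in F}q\kappa p_e.\tag{3}$$

Indeed, for nonempty $F$ there are at most $q^{|F|}$ ways to choose the corresponding steps. The pieces before, between and after these steps are reduced chains, to which (a) applies.

Now declare slots open independently with probabilities $\tilde p_e=1-(1-p_e)^{2q\kappa\ell}$. Note that $1/\tilde p_e\le1+1/(2q\kappa\ell p_e)$. Let $Z$ be the sum, over the chains whose slots are all open, of their $\nu$-probability divided by their probability of being open. Then $E[Z]=1$.

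Moreover, $E[Z^2]$ is the expected product of $1/\tilde p_e$ over the slots common to two independent samples from $\nu$. Fix the first sample, expand the product, and apply (3) to the second. This gives

$$E[Z^2]\le(1+1/(2\ell))^{2\ell}<3.$$

Thus some chain is open with probability at least $1/3$.

Divide actual time into blocks of $\Lambda$ rounds, and call a link open in a block if it is up in some round of that block. Splitting each block into $2\ell$ equal parts gives $2\ell$ independent copies of the preceding experiment. So some chain is open except with probability $(2/3)^{2\ell}\le2^{-\ell}$.

With high probability, this holds for every shortcut and every starting block within the first $r$ blocks. The gaps of these chains use only free arcs and shorter shortcuts. By induction on length, every shortcut is then realized by a journey in the corresponding number of blocks.

(c) The first $\ell$ steps of a reduced chain form a reduced chain. By (a), such a chain between two given points is up with probability at most $\kappa^{-\ell}$. Sum over the two points. ∎

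## IV. Random Journeys

Call a set of agents *large* if it has at least $n/4$ members. An agent $h$ *covers* a set $B$ *at scale* $t$ if

$$P(S_h(0,t)\cap B\ne\emptyset)\ge1/2.$$

We will find a short list of large sets such that all agents who cover the whole list are close to one another.

Two disjoint nonempty sets $U_1,U_2$ are *$\tau$-separated* if $P(T(h,U_{3-a})\le\tau)\le1/10$ for $a=1,2$ and every $h\in U_a$.

**Lemma 3.** *Let $\tau\ge1$ be an integer and let $U\subseteq\mathcal N$ be nonempty. At least one of the following holds.*

*(a) Some agent has at least $|U|/\ell^3$ members of $U$ within $\delta$-distance $\ell^8\tau$.*

*(b) The set $U$ contains two $\tau$-separated sets, each of size at least $|U|/\ell^3$.*

*Proof.* Suppose that (a) fails. Let $\omega_1,\omega_2,\dots$ be independent assignments of geometric lengths to the links. For $h\in U$, let $A_s(h)$ consist of the members of $U$ within distance $s\tau$ of $h$ under the lengths $\min(\omega_1,\dots,\omega_s)$. These sets contain $h$ and increase with $s$. If $h'$ is within distance $\tau$ of $h$ under $\omega_{s+1}$, then $A_s(h')\subseteq A_{s+1}(h)$.

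Put $M=\ell^3$. Choose $s$ uniformly from $\{1,\dots,M\}$ and $j$ uniformly from $\{1,\dots,\ell\}$. Form independent subsets $Z_1,Z_2$ of $U$ by including each member with probability $2^{-j}$. Let $K_a$ consist of the $h\in U$ for which $A_s(h)$ meets $Z_a$ and misses $Z_{3-a}$.

Obtain $U_a$ from $K_a$ by deleting the agents that reach $K_{3-a}$ within $\tau$ rounds, in a fresh network, with probability greater than $1/10$. If $h\in K_a$ is within distance $\tau$ of $K_{3-a}$ under $\omega_{s+1}$, then $A_{s+1}(h)$ meets a set $Z_{3-a}$ that $A_s(h)$ misses. This happens for at most two values of $s$. By Markov's inequality, a given agent is deleted with probability at most $20/M$.

Now choose $h,h'$ independently and uniformly from $U$. The sizes of $A_s(h)$ and $A_s(h')$ lie in the same dyadic interval with probability at least $1/\ell$.

We next bound the probability that these two sets intersect. The minimum of $M$ copies of a geometric variable $\omega$ has the law of $\lceil\omega/M\rceil$. Hence, for a pair with $\delta(h,h')>\ell^8\tau$, the intersection probability is at most

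$$P(T(h,h')\le2M^2\tau)\le2/\ell^2,$$

by (2). Closer pairs have probability less than $\ell^{-3}$, because (a) fails.

So with probability at least $1/(2\ell^2)$, the two sets are disjoint and both have size in $[2^{j-1},2^j)$. Each $Z_a$ meets a set of this size with probability between $1/3$ and $2/3$. Consequently,

$$P(h\in U_1,\ h'\in U_2)\ge\frac1{162\ell^2}-\frac{40}{M}\ge\frac1{\ell^3}.$$

Some outcome therefore has $|U_1||U_2|\ge|U|^2/\ell^3$, which gives (b). ∎

The next lemma is the heart of the argument. It says that two separated groups cannot both cover every large set.

**Lemma 4 (Exchange).** *There is an absolute integer $c$ with the following property. If $1\le t\le k\ell^{O(1)}$ and $U_1,U_2$ are $\ell^ct$-separated, then there are a large set $B$ and an $a\in\{1,2\}$ such that at least a third of the members of $U_a$ fail to cover $B$ at scale $t$.*

*Proof.* Suppose that the conclusion fails. Add two states $z_1,z_2$ to the basic state graph, with a free arc from each member of $U_a$ to $z_a$. Apply Lemma 2 with $\kappa$ equal to a power of $\ell$ that is fixed in Step 4. Choose $c$ so that $\ell^c\ge1+2\Lambda\ell$.

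*Step 1: Two random routes with a common agent.* A *route* is a sequence of agents indexed by the times $0,\dots,t$ that ends where it starts. One of its times is marked, and the agent at that time is its *mark*. A route starting in $U_a$ is *regular* if

- it visits no agent $u$ with $d(u,z_{3-a})\le2\ell t$, and
- every reduced chain that is made of its steps and joins two of its points has fewer than $\ell$ steps.

By separation and Lemma 2(b) and (c), the probability that some irregular route from a given $h\in U_a$ is a journey is at most $1/9$.

A random regular route starting in $U_a$ is *$K$-admissible of type $a$* if, for every $h$ and every set $F$ of steps,

$$P(\text{it starts at }h\text{ and contains }F)\le\frac K{|U_a|}\prod_{F}p_e.\tag{4}$$

Let $B$ be large. Choose $h$ uniformly from $U_a$ and sample the network. With probability at least $\frac23(\frac12-\frac19)>\frac14$, some regular route from $h$ is a journey and has its mark in $B$. Conditioning on this event and selecting such a route gives a $4$-admissible route whose mark lies in $B$.

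The laws of the marks of $4$-admissible routes of type $a$ form a compact convex set. Let $\phi$ be a probability vector on $\mathcal N$, and let $B$ consist of the $\lceil n/4\rceil$ agents with the smallest values of $\phi$. These values are at most $4/(3n)$. By the minimax theorem, one of the mark laws, say $\nu_a$, satisfies $\nu_a(i)\le4/(3n)$ for all $i$. It follows that $\sum_i\min(\nu_1(i),\nu_2(i))\ge2/3$.

Accept a route of type $a$ with mark $i$ with probability $\min(\nu_1(i),\nu_2(i))/\nu_a(i)$, and condition on acceptance. We obtain $6$-admissible routes of the two types whose marks have the same law. They can therefore be coupled to have the same mark.

*Step 2: An extremal coupling.* Let $J_j$ be the minimum of $\mathsf I(u;v)$ over all coupled $6$-admissible routes of the two types whose marks $u,v$ satisfy $d(u,v)\le2jt$ almost surely. Step 1 gives $0\le J_j\le\ln n$. So there is a $j<\ell$ with $J_{j+1}\ge J_j-1$. Put $J=J_j$ and $\theta=2(j+1)t$.

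Take minimizing routes $\Gamma,\Gamma'$, starting at $h,h'$. Resample each one independently, conditionally on its own mark. This preserves admissibility and gives $\mathsf I(\Gamma;\Gamma')=J$. By exchanging the names of the two types if necessary, assume that $\Gamma$ has type 1 and that

$$\mathsf I(h';\Gamma)\ge\mathsf I(h;\Gamma').\tag{5}$$

*Step 3: Exchanging the return legs.* Split each route at its marked time, and reduce the two parts by a fixed rule. Call the results its *outward leg* and its *return leg*. Delay both return legs by $\theta-t$ rounds. Since $d(u,v)\le\theta-2t$, the outward leg of either route followed by the delayed return leg of the other is a chain.

Reduce each of these two chains as follows. Take the earliest gap start in its outward leg that precedes, under $\preceq$, some gap end in its return leg. Join it to the latest such gap end. The resulting chain is reduced, and the two joined agents have $d$-distance at most $\theta$.

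One chain runs from $(h,0)$ to $(h',\theta)$. Reverse time in the other, so that it does too. Since $d(h',z_2)=0$, we can truncate each chain at its first gap start that precedes $(z_2,\theta)$. This gives two reduced chains from $(h,0)$ to $(z_2,\theta)$, each with at most $2\ell$ steps. Because $\Gamma$ is regular, each truncation occurs after at least one step of $\Gamma'$.

For $i=1,2$, let $X_i$ and $Y_i$ be the sets of original steps of $\Gamma$ and $\Gamma'$ retained in chain $i$. The sets $X_1,X_2$ are disjoint, as are $Y_1,Y_2$. Each $Y_i$ is nonempty. Chain $i$ determines the pair $(X_i,Y_i)$, since the two parts occupy disjoint time intervals.

For a set $F$ of steps, let $\operatorname{cost}(F)=\sum_F\ln(1/p_e)$. Let $D$ be the expected total cost of $X_1,X_2,Y_1,Y_2$. Lemma 2(a) and Gibbs' inequality give

$$\sum_{i=1}^2\mathsf H(X_i,Y_i\mid h)\le D-2\ln\kappa.\tag{6}$$

On the other hand, (4), together with $\mathsf H(h)\le\ln|U_1|$ and $\mathsf H(h')\le\ln|U_2|$, gives

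$$\mathsf H(X_1,X_2\mid h)+\mathsf H(Y_1,Y_2\mid h')\ge D-2\ln6.\tag{7}$$

*Step 4: The exchange loses little entropy.* Let $\Theta$ record the four joining indices and the two truncation indices. Then $\mathsf H(\Theta)\le6\ln\ell$. In this step, $\gtrsim$ and $\lesssim$ denote inequalities up to an additive $O(\ln\ell)$ that does not depend on $\kappa$.

If $A$ is a function of $(\Gamma,\Theta)$ and $A'$ is a function of $(\Gamma',\Theta)$, then

$$\mathsf I(A;A')\le J+2\mathsf H(\Theta)\lesssim J.\tag{8}$$

Let $u_i$ on $\Gamma$ and $v_i$ on $\Gamma'$ be the agents joined in chain $i$. Moving the marks to $u_i,v_i$ preserves admissibility, so $\mathsf I(u_i;v_i)\ge J_{j+1}\ge J-1$. The pair $(h,X_i)$ determines $u_i$, and the nonempty set $Y_i$ determines $v_i$. By data processing,

$$\mathsf I(h,X_i;\Gamma')\gtrsim J,\qquad \mathsf I(Y_i;\Gamma)\gtrsim J.\tag{9}$$

We now use the general inequality $\mathsf I(A;A')\ge\mathsf I(A;Z)+\mathsf I(A';Z)-\mathsf I(A,A';Z)$. Apply it conditionally on $h$ with $Z=\Gamma'$, and twice with $Z=\Gamma$. By (8) and (9),

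$$\mathsf I(X_1;X_2\mid h)\gtrsim J-\mathsf I(h;\Gamma'),\qquad \mathsf I(Y_1;Y_2)\gtrsim J,\qquad \mathsf I(Y_1;h')\gtrsim\mathsf I(h';\Gamma).$$

Combining these with (8), (7) and (5), we find

$$\begin{aligned}
\sum_i\mathsf H(X_i,Y_i\mid h)
&=\sum_i\big[\mathsf H(X_i\mid h)+\mathsf H(Y_i)-\mathsf I(h,X_i;Y_i)\big]\\
&\gtrsim\mathsf H(X_1,X_2\mid h)+\mathsf I(X_1;X_2\mid h)+\mathsf H(Y_1,Y_2\mid h')\\
&\qquad+\mathsf I(Y_1,Y_2;h')+\mathsf I(Y_1;Y_2)-2J\\
&\gtrsim D+\mathsf I(h';\Gamma)-\mathsf I(h;\Gamma')\ \ge\ D.
\end{aligned}$$

This contradicts (6) when $\kappa$ is a sufficiently large absolute power of $\ell$. ∎

**Lemma 5.** *Let $1\le t\le k\ell^{O(1)}$. There is a list of $\ell^6$ large sets such that any two agents who cover all of them at scale $t$ have $\delta$-distance at most $t\ell^{O(1)}$.*

*Proof.* Put $\tau=\ell^ct$. Start with $U=\mathcal N$ and apply Lemma 3 repeatedly. In case (a), move the nearby members of $U$ into a new *cluster*, which has diameter at most $2\ell^8\tau$. In case (b), add the set supplied by Lemma 4 to the list, and discard the agents that fail to cover it. Each application removes at least a fraction $1/(3\ell^3)$ of $U$. So $U$ is empty after at most $3\ell^4$ applications.

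Suppose that two clusters still contain undiscarded agents at distance greater than $10\tau+4\ell^8\tau$. By (2) and the strong Markov property, the undiscarded parts of these clusters are $\tau$-separated. Lemma 4 then supplies a set that lets us discard a third of one of them. This can happen at most $\ell$ times to each cluster.

When the process stops, the list has at most $\ell^6$ sets and the remaining agents are close to one another. Pad the list with copies of $\mathcal N$. ∎

A possibly empty set $O$ is a *$t$-gateway* if there is a list of at most $\ell^7$ large sets for which the following holds with probability at least $3/4$. Every journey within the time interval $[0,k]$ that lasts at most $t$ rounds, and visits the listed sets in order at nondecreasing times, also visits $O$.

**Proposition 1 (Gateways).** *Let Assumption 2 hold. For every $1\le t\le k$, there is a nonempty $t$-gateway of $\delta$-diameter at most $t\ell^{O(1)}$. It contains every agent that covers all large sets at scale $t$.*

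*Proof.* Put $r=\ell^6$. Let $\Lambda$ be the constant of Lemma 2 for $\kappa=2$ and $q=2(r\ell+1)$. Apply Lemma 5 at scale $2\Lambda t$, and let $O$ consist of the agents that cover all the resulting sets at that scale. Repeat the list $\ell$ times to obtain $B_1,\dots,B_{r\ell}$.

Consider the state graph with states $(i,j)$, where $0\le j\le r\ell$. Each level $j$ is a copy of the basic state graph. There is a free arc from $(i,j-1)$ to $(i,j)$ when $i\in B_j$.

A journey that visits the sets in order gives a chain from level $0$ to level $r\ell$. By Lemma 2(c), with high probability every such chain has at most $\ell$ gaps after reduction. Levels change only within gaps. So if the journey lasts at most $t$ rounds, it visits agents $u,v$ with $d((u,j),(v,j'))\le t$ for some $j'\ge j+r$.

By Lemma 2(b), a fresh network contains, with high probability, a journey of duration $\Lambda t$ from $u$ to $v$ that visits every set in the list. By time reversal, the next $\Lambda t$ rounds contain a journey back to $u$ with high probability. Hence $u\in O$.

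The remaining assertions follow from the definition of $O$ and Lemma 5. If $O$ is empty, replace it by any singleton. ∎

## V. Analysis of the Primal-Dual Method

Fix a coordinator $o$. Let $b$ be the least integer with $2^b\ge k$, and put $t_j=2^j-1$. For $j=0,\dots,b$, let $w_{ji}$ and $\gamma_{ji}$ be given by Lemma 1 for $t=t_j$. Define

$$s_j=\sigma_o(t_j)+4^{-j},\qquad \mu_j=4\sum_{l=j}^b(3/2)^{l-j}s_l,\qquad \lambda_{ji}=144\gamma_{ji}/\mu_j .$$

The method generates the following quantities for $r=0,\dots,k-1$. All of them are zero at negative times.

$$x(r)=\arg\min_x\Big\{\hat Y_0(r)'x+\sum_j\frac{\mu_j}2\|x-u_j(r-t_{j+1})\|^2\Big\},\tag{10}$$

$$y_i(r)=\arg\max_y\Big\{y'x(r)-f_i^*(y)-\sum_j\frac{\lambda_{ji}}2\|y-y_i(r-2^j)\|^2\Big\},\tag{11}$$

$$\hat Y_j(r)=\hat Y_{j+1}(r-2^j)+\sum_iw_{ji}\big(S_o(r,r+t_j)\big)\big(y_i(r)-y_i(r-2^j)\big),\tag{12}$$

$$c_j(r)=\hat Y_{j+1}(r)-\hat Y_j(r),\qquad u_j(r)=x(r)-c_j(r)/\mu_j.\tag{13}$$

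Here $\hat Y_{b+1}(r)$ denotes the true sum $Y(r)=\sum_iy_i(r)$. The output is $\hat x=\frac1k\sum_{r<k}x(r)$. The vectors $\hat Y_j(r)$ are successive estimates of $Y(r)$, and each correction $c_j(r)$ is applied to the iterate for which it was computed.

To implement the method, every agent forwards everything it knows. The vector $y_i(r)$ depends only on $f_i$ and $x(0),\dots,x(r)$, so agent $i$ computes it when these iterates arrive. By downward induction on $j$, the coordinator knows $\hat Y_j(r)$ at time $r+t_j$ for $j\le b$. The quantities $\hat Y_{b+1}$ in (12) and $u_b$ in (10) are needed only at negative times. Thus $x(r)$ is available at time $r$.

By Moreau's identity, (11) is a proximal step on $f_i$. The subgradient method computes it to any accuracy with a number of queries independent of $m$. The finite recursion (10)–(13) is Lipschitz in these errors, with a constant independent of $m$ and $f$. We may therefore analyze exact steps.

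**Proposition 2.** *Let Assumption 1 hold, and let the network be independent and identically distributed over rounds. Then*

$$E[f(\hat x)-f(x^*)]\le\frac{136}k\sum_{t=0}^{k-1}\sigma_o(t).$$

*Proof.* Apply strong concavity in (11), with a comparison point $y\in\partial f_i(\hat x)$. Use Fenchel's inequality $-f_i^*(y_i(r))\le f_i(x^*)-y_i(r)'x^*$, and sum over $r$. Since $\|y\|\le1$, the squared distances to $y$ telescope to give

$$k\big(f_i(\hat x)-f_i(x^*)\big)\le\sum_ry_i(r)'(x(r)-x^*)+\sum_j\frac{\lambda_{ji}}2\Big(2^j-\sum_r\|y_i(r)-y_i(r-2^j)\|^2\Big).\tag{14}$$

Strong convexity in (10) gives

$$\hat Y_0(r)'(x(r)-x^*)\le\sum_j\frac{\mu_j}2\big(\|x^*-u_j(r-t_{j+1})\|^2-\|x^*-x(r)\|^2\big).$$

Also, by (13),

$$c_j(r)'(x(r)-x^*)-\frac{\mu_j}2\|x^*-x(r)\|^2=\frac{\|c_j(r)\|^2}{2\mu_j}-\frac{\mu_j}2\|x^*-u_j(r)\|^2.$$

Since $Y=\hat Y_0+\sum_jc_j$ and $\|x^*\|\le1$, summing yields

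$$\sum_rY(r)'(x(r)-x^*)\le\sum_j2^j\mu_j+\sum_j\frac1{2\mu_j}\sum_r\|c_j(r)\|^2.\tag{15}$$

It remains to bound the corrections. For a random sequence $v$, write $|v|^2=E\sum_{r<k}\|v(r)\|^2$. Put

$$a_j^2=\sum_i\gamma_{ji}\,|y_i(\cdot)-y_i(\cdot-2^j)|^2.$$

The set $S_o(r,r+t_j)$ is independent of the vectors $y_i(r')$ with $r'\le r$. Hence (12) and Lemma 1 give $|Y-\hat Y_j|\le|Y-\hat Y_{j+1}|+a_j$, and so $|c_j|\le2\sum_{l\ge j}a_l$.

We have $\mu_j\ge(3/2)^{l-j}\mu_l$ for $l\ge j$, and $\sum_{l\ge0}(2/3)^{l/2}<6$. Young's convolution inequality therefore gives

$$\sum_j|c_j|^2/\mu_j\le144\sum_ja_j^2/\mu_j.$$

In expectation, the negative terms of (14), summed over $i$, thus cancel the last term of (15). We are left with

$$kE[f(\hat x)-f(x^*)]\le\sum_j2^j\Big(\mu_j+\frac{72\sigma_o(t_j)^2}{\mu_j}\Big)\le(16+18)\sum_j2^js_j.$$

Finally, monotonicity and $\sigma_o(0)\ge2$ give $\sum_j2^js_j\le2\sum_{t<2k}\sigma_o(t)\le4\sum_{t<k}\sigma_o(t)$. ∎

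## VI. Analysis of Arbitrary Methods

We will construct functions that keep each agent's useful information inside a subspace. The following lemma prevents an agent from learning more by querying points just outside that subspace.

**Lemma 6.** *Let $\phi$ be a convex $2$-Lipschitz function on a Euclidean space. Let $\mathcal L$ be a finite family of subspaces that contains the whole space and is closed under intersection. Suppose that $\phi(P_Mz)\le\phi(z)$ for all $z$ and all $M\in\mathcal L$. For each $\eta\in(0,1]$, there are a convex $3$-Lipschitz function $\psi$ and a number $\zeta\in(0,\eta]$ such that*

*(a) $\phi(z)-\eta\le\psi(z)\le\phi(z)+\eta\|z\|$ for all $z$;*

*(b) $\psi(z)=\psi(P_Mz)$ whenever $M\in\mathcal L$, $\|z\|\le4$ and $\operatorname{dist}(z,M)<\zeta$.*

*Proof.* Put $\chi(z)=\phi(z)+\eta\|z\|$. Since $\mathcal L$ is finite, there is an $A\ge1$ such that $\operatorname{dist}(z,M\cap M')\le A\operatorname{dist}(z,M')$ for all $M,M'\in\mathcal L$ and $z\in M$. Choose positive numbers $\alpha_1,\alpha_2,\dots$, with sum at most $\eta$, that decrease so quickly that

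$$\sum_{l>j}\alpha_l\le\frac\eta{16}\Big(\frac{\alpha_j}{6A}\Big)^2\quad\text{for all }j.$$

Define

$$\psi(z)=\max_{M'\in\mathcal L}\Big\{\chi(P_{M'}z)-\sum_{l\le\dim M'}\alpha_l\Big\}.$$

This function is convex and $3$-Lipschitz, and it satisfies (a).

Let $z\in M$ with $\|z\|\le4$, and let $M'\not\subseteq M$ have dimension $j$. If $\operatorname{dist}(z,M')\le\alpha_j/(6A)$, the term for $M\cap M'$ exceeds the term for $M'$ by at least $\alpha_j/2$. Otherwise we use $\chi(z)-\chi(P_{M'}z)\ge\eta\operatorname{dist}(z,M')^2/8$. It shows that the term for $M$ exceeds the term for $M'$ by at least $\frac\eta{16}(\alpha_j/(6A))^2$.

These margins are uniform. So for $z$ sufficiently close to $M$, only subspaces of $M$ can attain the maximum at $z$ or at $P_Mz$. Their terms agree at the two points, which proves (b). ∎

**Proposition 3.** *Let $0\le t<k$, and let $O$ be a $t$-gateway. Suppose that vectors $g_i\in\mathbb R^n$ with $\|g_i\|\le1$ and a number $\beta>0$ satisfy $P\big(\Delta(g,S_O(0,t))\ge\beta\big)\ge1/2$. Then*

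$$k\,\varepsilon(k)\ge\beta(t+1)/\ell^9 .$$

*Proof. Step 1: Rescaling the vectors.* Write $\sum_ig_i=Ga$, where $\|a\|=1$ and $\beta\le G\le n$. Let $A$ be the linear map that multiplies $a$ by $\beta/G$ and fixes its orthogonal complement. Put $\tilde g_i=Ag_i$. Then $\|\tilde g_i\|\le1$ and $\sum_i\tilde g_i=\beta a$.

For $r\le s$, let $V(r,s)$ be the span of $\{\tilde g_i:i\in S_O(r,s)\}$ if $s-r\le t$, and let $V(r,s)=\mathbb R^n$ otherwise.

Let $v$ be the component of $a$ orthogonal to $\{g_i:i\in S_O(0,t)\}$. Then $v'a=\|v\|^2$, and $A^{-1}v$ is orthogonal to $V(0,t)$. With probability at least $1/2$ we have $\|v\|\ge\beta/G$, and then

$$\operatorname{dist}(a,V(0,t))^2\ge\frac{(a'A^{-1}v)^2}{\|A^{-1}v\|^2}\ge\frac{\|v\|^2}{\|v\|^2+\beta^2/G^2}\ge\frac12 .$$

Therefore

$$E\|P_{V(0,t)}a\|^2\le3/4.\tag{16}$$

*Step 2: The functions.* We form a sequence of *layers*. Layer $l$ has a Euclidean space $H_l$, a unit vector $a_l\in H_l$, and vectors $g_{li}\in H_l$.

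- A *set layer* for a large set $B$ has $H_l=\mathbb R$, $a_l=1$ and $g_{li}=\mathbf 1_{\{i\in B\}}$.
- A *vector layer* has $H_l=\mathbb R^n$, $a_l=a$ and $g_{li}=\tilde g_i$.

In both cases $\sum_ig_{li}=\beta_la_l$ with $\beta_l\ge\beta/4$.

One *period* consists of the set layers of the gateway's list, then one vector layer, then the same set layers again. Take $N=32\ell\lceil k/(t+1)\rceil$ periods. The total number $K$ of layers is at most $192\ell^8k/(t+1)$.

Let $\mathcal F=\bigoplus_{l=1}^KH_1\otimes\cdots\otimes H_l$. Write its elements as $z=(z_1,\dots,z_K)$, and let $z_0$ denote the constant $K^{-1/2}$. Let $\mathcal C(g)$ contract the last tensor factor with $g$, so that $\mathcal C(g)(u\otimes v)=(g'v)u$. Define

$$\phi_i(z)=\Big(\sum_{l=1}^K\big\|\mathcal C(g_{li})z_l-(g_{li}'a_l)z_{l-1}\big\|^2\Big)^{1/2}.$$

These functions are convex and $2$-Lipschitz. They all vanish at the unit vector $z^*$ given by $z_l^*=K^{-1/2}a_1\otimes\cdots\otimes a_l$.

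The triangle inequality, followed by telescoping and the Cauchy–Schwarz inequality, gives

$$\sum_i\phi_i(z)\ge\frac\beta4\Big(\sum_l\|\mathcal C(a_l)z_l-z_{l-1}\|^2\Big)^{1/2}\ge\frac\beta{4\sqrt K}\Big(\frac1{\sqrt K}-z_K'a^{\otimes N}\Big).\tag{17}$$

*Step 3: The subspaces.* Let $M_l(i,s)$ be spanned by the tensors $g_{1i_1}\otimes\cdots\otimes g_{li_l}$ for which some journey from time $0$ to the point $(i,s)$ visits $i_1,\dots,i_l$ at nondecreasing times. Put $M_0(i,s)=\mathbb R$ and $M(i,s)=\bigoplus_{l\ge1}M_l(i,s)$. These subspaces increase along journeys.

For $z\in M(i,s)$, the $l$th residual in the definition of $\phi_i$ lies in $M_{l-1}(i,s)$. Its tensor product with $g_{li}$ lies in $M_l(i,s)$. Hence the gradient of $\phi_i$, taken as zero where $\phi_i=0$, maps $M(i,s)$ into itself.

Let $\mathcal L_i$ consist of $\mathcal F$ and all intersections of the spaces $M(i,s)$, over all $s\le k$ and all realizations of the network. This family is finite and deterministic. The gradient maps each of its members $M$ into itself, so convexity gives $\phi_i(P_Mz)\le\phi_i(z)$.

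*Step 4: The last layer stays hidden.* Define $X_j(-1)=\{0\}$, $X_0(s)=\mathbb R$ for $s\ge0$, and

$$X_j(s)=\sum_{r=0}^sX_{j-1}(r)\otimes V(r,s).$$

Consider a journey that generates a nonzero tensor in $M_K(i,k)$. Let $r_j$ be the time at which it completes period $j$, with $r_0=0$. On the gateway event, if $r_j-r_{j-1}\le t$, the journey visits $O$ on both sides of the vector layer of period $j$. So in every case that layer's vector lies in $V(r_{j-1},r_j)$. Thus $M_K(i,k)\subseteq X_N(k)$ on the gateway event.

The spaces $X_{j-1}(r)$ increase with $r$, while the spaces $V(r,s)$ decrease with $r$. This gives the orthogonal decomposition

$$X_j(s)=\bigoplus_{r=0}^s\big(X_{j-1}(r)\ominus X_{j-1}(r-1)\big)\otimes V(r,s).$$

Put $F_j(s)=E\|P_{X_j(s)}a^{\otimes j}\|^2$ and $F(s)=E\|P_{V(0,s)}a\|^2$. The two factors in each summand depend on disjoint sets of rounds, so

$$F_j(s)=\sum_{r=0}^s\big(F_{j-1}(r)-F_{j-1}(r-1)\big)F(s-r).$$

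Hence $F_N$ is the distribution function of a sum of $N$ independent nonnegative integers with distribution function $F$. By (16), each exceeds $t$ with probability at least $1/4$. Hoeffding's inequality gives $F_N(k)\le e^{-N/32}\le e^{-\ell}$.

By Markov's inequality, with probability at least $1/2$ the gateway event holds and $\|P_{X_N(k)}a^{\otimes N}\|\le1/(6\sqrt K)$. In that case, for every agent $j$, (17) gives

$$\sum_i\phi_i(z)\ge\frac\beta{8K}\qquad\text{for all }z\in M(j,k)\text{ with }\|z\|\le3.\tag{18}$$

*Step 5: Arbitrary queries.* Apply Lemma 6 to each $\phi_i$ and $\mathcal L_i$, with $\eta=\beta/(64nK)$ and a common $\zeta$. Let $W:\mathcal F\to\mathbb R^m$ be a uniformly random linear isometry, independent of the network. Define

$$f_i(x)=\tfrac16\max\{0,\ \psi_i(W'x)-\eta,\ 6(\|x\|-1)\}.$$

These functions are convex, nonnegative and $1$-Lipschitz, and they vanish at $Wz^*$. For $\|x\|>3$ they equal $\|x\|-1$.

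Fix a method with at most $Q$ queries, and condition on the network and on the method's random choices. In an *ideal run*, answer each query of agent $i$ at time $s$ with $\psi_i(P_MW'x)$ in place of $\psi_i(W'x)$, where $M=M(i,s)$. The subspaces increase along journeys, so everything this agent has seen is a function of $WP_M$.

Given $WP_M$, the image under $W$ of a unit vector in $M^\perp$ is uniform on the unit sphere of $(WM)^\perp$. So each query or output $x$ of norm at most $3$ satisfies

$$E\big[\operatorname{dist}(W'x,M)^2\mid WP_M\big]\le\frac{9\dim\mathcal F}{m-\dim\mathcal F}.$$

For sufficiently large $m$, all these distances are less than $\zeta$ with probability at least $1/2$. On this event, Lemma 6(b) shows that the ideal and true functions agree near every query of norm at most $3$. They also agree near all other queries. Hence the two runs coincide.

With probability at least $1/4$, this event and (18) both hold. If $\|\hat x\|>3$, then $f(\hat x)\ge2n$. Otherwise,

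$$f(\hat x)\ge\frac16\Big(\frac\beta{8K}-2n\eta-2n\zeta\Big)\ge\frac\beta{96K}.$$

Some fixed $W$ therefore forces an expected error of at least $\beta/(384K)$. The bound on $K$ completes the proof. ∎

## VII. Convergence Analysis

Define the *slowdown* of the network by

$$\Sigma(k)=\frac1n\min_{o\in\mathcal N}\sum_{t=0}^{k-1}\sigma_o(t).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are absolute constants $c_1,c_2>0$ such that, for every network and every $k\ge1$,*

$$\frac{c_1}{\ln^{c_2}(2nk)}\cdot\frac{nLR\,\Sigma(k)}k\ \le\ \varepsilon(k)\ \le\ 136\,\frac{nLR\,\Sigma(k)}k .$$

*Proof.* The upper bound is Proposition 2. For the lower bound, put $A=\ell^9k\varepsilon(k)$.

No journey of duration zero visits two disjoint large sets, so the empty set is a $0$-gateway. Apply Proposition 3 with all $g_i$ equal to one unit vector. This gives

$$n\le A.\tag{19}$$

Now let $1\le t<k$. Take the gateway $O$ of Proposition 1, any $o\in O$, and any vectors $g_i$ of norm at most one. By Proposition 3, the event $\Delta(g,S_O(0,t))<2A/t$ has probability greater than $1/2$. With high probability it therefore occurs in one of $\ell$ consecutive windows of length $t$.

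Add $t\ell^{O(1)}$ rounds before and after these windows. By (2) and the bound on the diameter of $O$, with high probability $o$ reaches every member of $O$ before the windows, and every member reaches $o$ after them. So there is an integer $\lambda=\ell^{O(1)}$, independent of $t$, such that $\sigma_o(\lambda t)\le2A/t+n2^{-\ell/4}$. Together with (19), this gives

$$t\,\sigma_o(\lambda t)\le3A\qquad\text{for all }o\in O.\tag{20}$$

Let $t_0\ge1$ be the least scale at which some agent covers all large sets, and let $o^*$ be such an agent. The scale $t_0$ is finite by connectivity. We claim that

$$n\min(t_0,k)\le36\lambda A.\tag{21}$$

Put $t=\lfloor(\min(t_0,k)-1)/\lambda\rfloor$. If $t=0$, the claim follows from (19). Otherwise $\lambda t<t_0$, so every agent $o$ fails to cover some large set $B$ at scale $\lambda t$. Let $g_i$ be a fixed unit vector for $i\in B$ and zero elsewhere. This gives $\sigma_o(\lambda t)\ge|B|/\sqrt2\ge n/6$, and (20) proves the claim.

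Finally, let $0\le s<k$ and $t=\lfloor s/\lambda\rfloor$. If $t\ge t_0$, then $o^*$ belongs to the gateway of Proposition 1, and (20) gives

$$(s+1)\sigma_{o^*}(s)\le2\lambda t\,\sigma_{o^*}(\lambda t)\le6\lambda A.$$

If $t<t_0$, then $s+1\le\lambda\min(t_0,k)$, and (21) gives $(s+1)\sigma_{o^*}(s)\le36\lambda^2A$. Summing over $s$, we obtain

$$n\Sigma(k)\le36\lambda^2A(1+\ln k)\le\ell^{O(1)}k\,\varepsilon(k).\qquad∎$$

Once the coordinator $o$ has its output, any other agent $i$ receives it after $\delta(o,i)$ further rounds on average. We close with three evaluations of the formula.

*Comparison with passage times.* We have $\Delta(g,S)\le|\mathcal N\setminus S|$. So for $t\ge1$,

$$\sigma_o(t)\le\sum_iP(i\notin S_o(0,t))^{1/2}.$$

By (2), these probabilities decay geometrically on the scale $\delta(o,i)$. Hence $\Sigma(k)=O\big(n^{-2}\sum_{i,j}\delta(i,j)\big)$ on every network. In particular, the slowdown is $O(n/p)$ when the links with $p_e\ge p$ form a connected graph.

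*Fixed graphs.* Suppose that every $p_e$ is zero or one. For $t\ge1$, $\sigma_o(t)$ is the number of agents farther than $t/2$ from $o$. For $k\ge2n$, the slowdown is therefore of the order of the average distance between agents.

*Stars with long legs.* Attach $b\ge2$ paths of length $h$ to a center, and let each link be up with probability $p$. Let $k\ge1/p$, and treat $h$ as a constant. A round trip from the center reaches a given leaf within $t$ rounds with probability $\pi_t=P(\mathrm{Bin}(t,p)\ge2h)\le(pt)^{2h}$.

Suppose that $b(pt)^{2h}\le1/2$. Then for any $o$, with probability at least $1/2$ the set $S_o(0,t)$ contains no leaf outside the leg of $o$. So $\sigma_o(t)=\Omega(n)$ for such $t$.

Conversely, let $o$ be the center, and weight each visited agent by the inverse of its probability of being visited. The legs are independent, so $\sigma_o(t)^2=O(n(1-\pi_t)/\pi_t)$. We have $\pi_t=\Omega(\min(1,pt)^{2h})$ for $t\ge2h$, and $1-\pi_t$ decays geometrically on the scale $1/p$. Summing over $t$ shows that, up to a factor $O(\log n)$,

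$$\Sigma(k)\asymp1+p^{-1}n^{-1/(2h)}.$$

For example, an ordinary star with $p=n^{-1/2}$ is as fast as a reliable complete graph, up to logarithmic factors, although each link is up only once in $\sqrt n$ rounds on average.

## VIII. Conclusions

We have determined the optimal rate of distributed convex Lipschitz optimization on every undirected network with independent link failures, up to a polylogarithmic factor. The rate is governed by how accurately one agent can estimate a sum from the answers it receives. This can be much faster than waiting for any particular answer. The gateway structure explains why moving or duplicating the computation gains at most a polylogarithmic factor.

Several questions remain open. The exponent of the logarithm in our lower bound is large, and we have not tried to reduce it. We do not know whether the same rate can be attained with short messages or without knowing the failure probabilities. Finally, Lemmas 2 and 3 use independence across links, and the optimal rate under the arbitrary correlations allowed in [10] is not settled here.

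## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang, *Improved bounds for the sunflower lemma*, Annals of Mathematics **194** (2021), 795–815.

[2] Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, Proceedings of NIPS, 2015.

[3] J. Bourgain, *On Lipschitz embedding of finite metric spaces in Hilbert space*, Israel Journal of Mathematics **52** (1985), 46–52.

[4] J.Y. Chen, G. Valiant, and P. Valiant, *Worst-case analysis for randomly collected data*, Proceedings of NeurIPS, 2020.

[5] J.C. Duchi, A. Agarwal, and M.J. Wainwright, *Dual averaging for distributed optimization: Convergence analysis and network scaling*, IEEE Transactions on Automatic Control **57** (2012), 592–606.

[6] K. Frankston, J. Kahn, B. Narayanan, and J. Park, *Thresholds versus fractional expectation-thresholds*, Annals of Mathematics **194** (2021), 475–495.

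[7] Y. Hatano and M. Mesbahi, *Agreement over random networks*, IEEE Transactions on Automatic Control **50** (2005), 1867–1872.

[8] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Proceedings of NIPS, 2013.

[9] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, *Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks*, arXiv:2405.18031, 2024.

[10] I. Lobel and A. Ozdaglar, *Convergence analysis of distributed subgradient methods over random networks*, Proceedings of the Allerton Conference, 2008.

[11] A. Nedić and A. Ozdaglar, *Distributed subgradient methods for multi-agent optimization*, IEEE Transactions on Automatic Control **54** (2009), 48–61.

[12] K. Scaman, F. Bach, S. Bubeck, Y.T. Lee, and L. Massoulié, *Optimal algorithms for non-smooth distributed optimization in networks*, Proceedings of NeurIPS, 2018.

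[13] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Proceedings of NIPS, 2016.

[14] J. Zhang and P. Jaillet, *Multi-timescale primal dual hybrid gradient with application to distributed optimization*, arXiv:2506.15387, 2025.

[15] D. Zhou, P. Xu, and Q. Gu, *Stochastic nested variance reduction for nonconvex optimization*, Proceedings of NeurIPS, 2018.
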